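\documentclass[10pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tperp}{\mathrel{\tilde\perp}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Identifiability of two-sided non-linear PCA and ICA for matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a noise-free model in which a latent matrix is observed after unknown continuous odd maps have been applied to its left and right singular vectors. This is the generative counterpart of the non-linear matrix PCA of Virta and Artemiou. Suppose that the mixing is invertible and of full rank, and that the latent matrix is at least $3\times3$ and has a density bounded above and below near the origin. Suppose also that one of the two maps is curved, which is automatic if the maps are analytic and not both linear. We prove that the distribution of the data then determines the latent matrix up to a scale and two orthogonal matrices. Neither independence nor auxiliary variables are needed, and the size $3\times3$ is sharp. Under a non-Gaussianity condition, identifiability of two-sided non-linear ICA follows. For $d\times d$ latent matrices, under normalization, Lipschitz, separation and density conditions, a spectral estimator recovers the latent sample with mean squared relative error of order $(\log n/n)^{2/(d-1)}$. This is minimax optimal up to the logarithm when the observed dimensions are at least $2d^2$. The upper bound extends to $d\times\cdots\times d$ tensors of every fixed order.
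\end{abstract}

\section{Introduction}

Dimension reduction for matrix-valued data is usually justified by a latent variable model. In the linear case, one assumes that the observed $p_1\times p_2$ matrix is
\begin{align*}
X=AZB',
\end{align*}
where $Z$ is a smaller $d_1\times d_2$ matrix and $A,B$ have full column rank. Methods such as (2D)$^2$PCA \cite{zhang} and matrix independent component analysis (ICA) \cite{virtaica} estimate $Z$, and it is known up to which transformations this can be done. That knowledge is what allows the components to be interpreted.

Virta and Artemiou \cite{va} introduced MNPCA, a non-linear version of (2D)$^2$PCA which applies separate functions to the left and right singular vectors of each observation. They proved that the sample components converge to their population versions, and asked whether the construction extends to supervised reduction, to ICA and to tensors. The supervised problem was taken up in \cite{llx}. Neither work addresses whether a latent matrix can be recovered without supervision. To pose this question, we run their construction from the latent matrix to the data:
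\begin{align}\label{eq:model}
X=\sum_j\sigma_jF(u_j)G(v_j)',\qquad\mbox{where}\quad Z=\sum_j\sigma_ju_jv_j'
\end{align}
is the singular value decomposition (SVD) of $Z$. The functions $F,G$ and the distribution of $Z$ are all unknown. Linear $F,G$ give back $X=AZB'$.

Experience with vectors suggests that the task is hopeless, since under general non-linear mixing even independent latent variables are not identifiable \cite{hp}. One remedy is to observe auxiliary variables \cite{hst}. Another is to restrict the mixing, for example to post-nonlinear maps \cite{tj}, local isometries \cite{horan}, conformal maps \cite{bbs}, maps with orthogonal Jacobian columns \cite{bbs,simon}, polynomials \cite{ahuja}, or piecewise affine maps of Gaussian mixtures \cite{kivva}. Isometric and polynomial mixings can be identified up to affine maps without independence, because these classes leave no room for a non-linear change of latent coordinates. The closest relatives of \eqref{eq:model} are additive decoders \cite{lachapelle}. Their summands are general smooth functions, and each latent block is identified only up to an arbitrary invertible transformation.

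Model \eqref{eq:model} appears to share this defect, as $F$ can be composed with any odd homeomorphism of the sphere. Our main result is that it does not. Two properties of the SVD remove the ambiguity:
\begin{enumerate}
\item The singular vectors of one matrix are orthogonal. The data therefore reveal which values of $F$ come from orthogonal arguments. By Uhlhorn's form of Wigner's theorem \cite{uhlhorn}, this determines the arguments up to a common orthogonal transformation.
\item The singular values of a matrix with a bounded density repel each other. The data therefore reveal when two of them are equal, which separates $\sigma_j$ from the lengths of $F(u_j)$ and $G(v_j)$.
\end{enumerate}

Our contributions are the following. (i) We show that an invertible continuous two-sided map between matrices of the same size, at least $2\times2$, is linear. An invertible non-linear model must thus have more observed than latent dimensions. (ii) For invertible full-rank mixings, $d_1,d_2\geq3$ and latent densities bounded above and below near the origin, we prove that $Z$ is identified up to $Z\mapsto cQ_1ZQ_2'$, with orthogonal $Q_1,Q_2$, as soon as $F$ or $G$ is curved. The competing model need only be continuous. For analytic $F,G$ the only exception is the linear model, which is \emph{less} identifiable than the non-linear ones. This yields an identifiable two-sided non-linear ICA. (iii) For $d\times d$ latent matrices, under quantitative assumptions, we construct an estimator whose squared error is of order $(\log n/n)^{2/(d-1)}$, and prove a lower bound that matches up to the logarithm. The exponent involves the dimension of one singular vector and not the number of latent entries. The same upper bound holds for tensors.

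Section \ref{sec:notation} fixes the notation and Section \ref{sec:mixing} describes the mixing maps. Identifiability is treated in Section \ref{sec:ident}. The estimator is defined in Section \ref{sec:est} and analyzed in Section \ref{sec:cons}. Section \ref{sec:disc} lists what remains open. The proofs are given in the Appendix.

\section{Notation and definitions}\label{sec:notation}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, $A^+$ for the Moore-Penrose inverse, and $\Sp^{d-1}$ for the unit sphere of $\R^d$. The distance of unit vectors up to sign is $\Delta(a,b):=\min\{\|a-b\|,\|a+b\|\}$.

An odd function $F:\Sp^{d-1}\to\R^p$ is always extended to $\R^d$ by $F(tu):=tF(u)$. It acts on matrices column by column, $F(U):=(F(u_1),\ldots,F(u_r))$. We call $F$ a \emph{loading function} if it is continuous, odd, injective on $\R^d$, and of full rank in the sense that it maps every orthonormal basis to a linearly independent set. A loading function is a homeomorphism of $\R^d$ onto the closed cone $M_F:=F(\R^d)$. The linear loading functions are the matrices of full column rank.

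A loading function is \emph{flat} if its values lie in a $d$-dimensional subspace. By invariance of domain, $M_F$ then equals that subspace. We say that linearly independent $x_1,x_2\in M_F$ form a \emph{proper pair} if the set $\{s\in\R:x_1+sx_2\in M_F\}$ includes no non-degenerate interval containing $0$. A loading function is \emph{curved} if $(F(u_1),F(u_2))$ is proper for a dense set of orthonormal pairs $(u_1,u_2)$. No differentiability is involved in this definition.

\begin{lemma}\label{lem:analytic}
Let $d\geq3$. A loading function that is real-analytic on $\Sp^{d-1}$ is either flat or curved.
\end{lemma}

In particular, the lemma covers loading functions whose coordinates belong to the reproducing kernel Hilbert space of an odd Gaussian or polynomial kernel, as used in \cite{va}.

\section{Two-sided non-linear mixing}\label{sec:mixing}

Let $F:\Sp^{d_1-1}\to\R^{p_1}$ and $G:\Sp^{d_2-1}\to\R^{p_2}$ be continuous and odd, and let $r:=\min\{d_1,d_2\}$. If $z=U\Sigma V'$ is an SVD of $z\in\R^{d_1\times d_2}$, with $\Sigma$ of size $r\times r$, we call
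\begin{align*}
T(z):=F(U)\Sigma G(V)'
\end{align*}
an \emph{image} of $z$. As observed in \cite{va}, oddness makes the image unique when the non-zero singular values are simple. Other matrices may have several images. We say that $T$ is \emph{invertible} if distinct matrices never have a common image. Then the unmixing map $T^{-1}$ is well defined on the set $\mathcal X$ of all images.

Linear ICA is usually formulated with as many latent as observed variables. Our first result shows that this formulation has no invertible two-sided non-linear version.

\begin{theorem}\label{theo:flat}
Let $d_1,d_2\geq2$, and let $F,G$ be continuous odd functions whose values lie in subspaces of dimensions $d_1$ and $d_2$, respectively. If $T$ is invertible, then $F$ and $G$ are linear.
\end{theorem}

For instance, MNPCA with odd kernels cannot map the space of all $p_1\times p_2$ matrices invertibly to matrices of the same size unless all of its directions are linear. We therefore allow $p_1,p_2$ to be arbitrary.

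\begin{assumption}\label{assu:inv}
The functions $F,G$ are loading functions and $T$ is invertible.
\end{assumption}

Once there are more observed than latent dimensions, this class is large.

\begin{lemma}\label{lem:example}
Let $d\geq2$ and $p\geq2d^2$. There are $c>0$ and an odd analytic $\Phi:\Sp^{d-1}\to\Sp^{p-1}$ such that, for all unit vectors $w_0,\ldots,w_{2d-1}$,
\begin{align}\label{eq:phi}
\dist\big(\Phi(w_0),\mathrm{span}\{\Phi(w_1),\ldots,\Phi(w_{2d-1})\}\big)\geq c\prod_{l=1}^{2d-1}\Delta(w_0,w_l).
\end{align}
For every odd homeomorphism $\tau$ of $\Sp^{d-1}$, the function $F=\Phi\circ\tau$ is a curved loading function, and Assumption \ref{assu:inv} holds for this $F$ and every loading function $G$.
\end{lemma}

All the functions $\Phi\circ\tau$ have the same range. Recovering $Z$ thus includes recovering an arbitrary unknown odd homeomorphism $\tau$.

\section{Identifiability}\label{sec:ident}

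Let $X=T(Z)$. We make a single assumption on the latent distribution.

\begin{assumption}\label{assu:dens}
The random matrix $Z$ has a Lebesgue density which is bounded away from zero and infinity in some neighborhood of the origin.
\end{assumption}

The entries of $Z$ may be dependent or Gaussian, and no moments are required. The singular values of $Z$ are almost surely simple, so $X$ is well defined.

\begin{theorem}\label{theo:main}
Let $(F,G,Z)$ and $(\tilde F,\tilde G,\tilde Z)$ satisfy Assumptions \ref{assu:inv} and \ref{assu:dens}, where $Z$ is of size $d_1\times d_2$ with $d_1,d_2\geq3$. If $X=T(Z)$ and $\tilde T(\tilde Z)$ have the same distribution, then $\tilde Z$ has the same size as $Z$, and the following hold.
\begin{itemize}
\item[a)] If $F$ or $G$ is curved, there are orthogonal matrices $Q_1,Q_2$ and $c_1,c_2>0$ such that $F(u)=c_1\tilde F(Q_1u)$ and $G(v)=c_2\tilde G(Q_2v)$ for all $u,v$. In particular,
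\begin{align*}
\tilde T^{-1}(X)=c_1c_2\,Q_1ZQ_2'.
\end{align*}
\item[b)] If $F$ and $G$ are flat, all four loading functions are linear, and $\tilde T^{-1}(X)=AZB'$ for some invertible $A,B$.
\end{itemize}
If $F$ and $G$ are real-analytic, one of these two cases applies.
\end{theorem}

The transformations in a) cannot be identified, as they can always be absorbed into $F$ and $G$. Since they are linear, they can be dealt with by the existing linear methods.

\begin{corollary}\label{cor:ica}
Let the assumptions of Theorem \ref{theo:main} hold.
\begin{itemize}
\item[i)] (PCA) In case a), suppose that $\E\|Z\|^2<\infty$ and that $\E(Z_0Z_0')$ and $\E(Z_0'Z_0)$ have simple eigenvalues, where $Z_0:=Z-\E(Z)$. Then the (2D)$^2$PCA components of $\tilde T^{-1}(X)$ equal those of $Z$ up to a common scale and the signs of the rows and columns.
\item[ii)] (ICA) In case a) or b), suppose that $Z$ and $\tilde Z$ both have independent entries, and that every row and every column of $Z$ contains a non-Gaussian entry. Then $\tilde T^{-1}(X)$ equals $Z$ up to the order, signs and scales of the rows and columns.
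\end{itemize}
\end{corollary}

The condition $d_1,d_2\geq3$ in Theorem \ref{theo:main} cannot be relaxed, apart from the trivial $1\times1$ case. Take $F=\Phi$ and let $G$ be the identity. If $d_1\geq2$ and $d_2=1$, then $X=\Phi(Z)$, and any odd analytic diffeomorphism of the sphere can be moved from $F$ to $Z$. If $d_1\geq d_2=2$, let $\psi$ act on the unit circle by $\theta\mapsto\theta+\frac18\sin4\theta$. This map is odd, non-linear and preserves right angles. Hence $\tilde F=F$, $\tilde G=\psi^{-1}$ and $\tilde Z=\sum_j\sigma_ju_j\psi(v_j)'$ give the same $X$. Assumption \ref{assu:inv} holds by Lemma \ref{lem:example}. Assumption \ref{assu:dens} holds because the map $Z\mapsto\tilde Z$ preserves the norm and has Jacobian between $1/2$ and $3/2$.

\section{A spectral estimator}\label{sec:est}

The proof of Theorem \ref{theo:main} uses matrices of rank one and two, which a sample rarely approaches. Efficient estimation needs a different route. From now on, $d_1=d_2=d\geq3$ is known and we observe $X_i=T(Z_i)$, where $Z_1,\ldots,Z_n$ are independent copies of $Z$. We fix $L\geq1$ and replace the earlier assumptions by quantitative ones.

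\begin{assumption}\label{assu:sep}
The function $F$ is odd, $L$-Lipschitz and of unit length on $\Sp^{d-1}$. For any two orthonormal bases $(u_l)$ and $(w_l)$ of $\R^d$,
\begin{align*}
\dist\big(F(u_1),\mathrm{span}\{F(u_2),\ldots,F(u_d),F(w_1),\ldots,F(w_d)\}\big)\geq L^{-1}\min_l\Delta(u_1,w_l).
\end{align*}
The same holds for $G$.
\end{assumption}

Unit length fixes the scale of $Z$. With $L$ large enough, the assumption holds for $F=\Phi\circ\tau$ whenever $\tau$ is bi-Lipschitz. Indeed, $u_1$ can be close to at most one of the other $2d-1$ vectors, so at most one factor in \eqref{eq:phi} is small.

\begin{assumption}\label{assu:ang}
The density of $Z/\|Z\|$ with respect to the uniform distribution on the unit sphere lies between $L^{-1}$ and $L$.
\end{assumption}

Every non-degenerate Gaussian distribution satisfies this for some $L$.

The estimator rests on the following fact. Let $\mathcal S_0$ be the space of symmetric $d\times d$ matrices of trace zero, of dimension $m:=d(d+1)/2-1$, and let $\mathcal Q:=\{u\mapsto u'Su:S\in\mathcal S_0\}$. Every member of $\mathcal Q$ sums to zero over every orthonormal basis. Gleason \cite{gleason} showed that no other continuous even function does. His harmonic argument also gives a spectral gap. Below, $L^2$ refers to the uniform distribution on $\Sp^{d-1}$.

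\begin{lemma}\label{lem:gleason}
Let $d\geq3$ and let $(u_1,\ldots,u_d)$ be a uniformly random orthonormal basis. If $f\in L^2$ is even and orthogonal to $\mathcal Q$, then $\E\{\sum_jf(u_j)\}^2\geq\frac38d\,\|f\|_{L^2}^2$.
\end{lemma}

The quadratic functions of the \emph{latent} singular vectors can therefore be found as the \emph{last} principal components of an additive statistic, whatever the parametrization $F$. The use of smallest additive principal components to detect constraints goes back to \cite{dbs}. We first have to find the vectors $F(u_{ij})$, which in general are not singular vectors of $X_i$. We do so by intersecting subspaces, an idea known from dictionary learning \cite{nw}.

For a constant $K$, put $\eps:=K(\log n/n)^{1/(d-1)}$ and $\eta:=\eps^{1/d}$. Let $W_i$ be the column space of $X_i$ and $P_i$ the orthogonal projection onto it. The indices $\alpha,\beta$ run over the $N:=nd$ pairs $(i,j)$, and $\|y\|_n^2:=N^{-1}\sum_\alpha\|y_\alpha\|^2$. Finally, let $S(u):=uu'-I/d$ and $\mathcal P:=\{S(u):u\in\Sp^{d-1}\}\subset\mathcal S_0$.

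\begin{enumerate}
\item For $k\neq i$, let $s_1\leq s_2$ be the two smallest singular values of $I-P_k$ restricted to $W_i$. If $s_1<\eps s_2$, keep a unit singular vector in $W_i$ belonging to $s_1$ as a candidate for $i$. Select $d$ candidates $\hat x_{i1},\ldots,\hat x_{id}$, the first arbitrarily and each later one at the largest $\Delta$-distance from the set already selected.

\item Write $\alpha\sim\beta$ if $\Delta(\hat x_\alpha,\hat x_\beta)\leq K\eps$, and define on $\R^N$ the quadratic form
\begin{align}\label{eq:q}
q(y):=\frac1n\sum_{i=1}^n\Big(\sum_{j=1}^dy_{ij}\Big)^2+\frac{1}{n^2\eps^{d-1}}\sum_{\alpha\sim\beta}(y_\alpha-y_\beta)^2.
\end{align}
Take eigenvectors for its $m$ smallest eigenvalues, orthonormal with respect to $\|\cdot\|_n$. Let $\xi_\alpha\in\R^m$ collect their entries with index $\alpha$.

\item Among linear maps $\Lambda:\R^m\to\mathcal S_0$ with $\|\Lambda\|\leq2$, let $\hat\Lambda$ minimize, up to an additive error $\eps$,
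\begin{align*}
R(\Lambda):=\Big\{\frac1N\sum_\alpha\dist^2(\Lambda\xi_\alpha,\mathcal P)\Big\}^{1/2}.
\end{align*}
Let $\hat u_\alpha$ be a leading unit eigenvector of $\hat\Lambda\xi_\alpha$.

\item Call $\alpha,\beta$ neighbors if $\Delta(\hat x_\alpha,\hat x_\beta)\leq\eta$. Let $\bar u_\alpha$ be a leading unit eigenvector of the average of $\hat u_\beta\hat u_\beta'$ over the neighbors of $\alpha$. Choose the signs so that $\bar u_\alpha'\bar u_\beta$ has the sign of $\hat x_\alpha'\hat x_\beta$ along a spanning tree of the neighbor graph. Then choose the sign of $\hat u_\alpha$ so that $\hat u_\alpha'\bar u_\alpha\geq0$.

\item Put $\hat A_i:=(\hat u_{i1},\ldots,\hat u_{id})(\hat x_{i1},\ldots,\hat x_{id})^+$. Obtain $\hat B_i$ in the same way from the row spaces, and return $\hat Z_i:=\hat A_iX_i\hat B_i'$.
\end{enumerate}

If a step cannot be carried out, we return zeros. Step 3 is non-convex, but it has only $m^2$ unknowns. As $R$ is $1$-Lipschitz, a search over an $\eps$-net suffices. For fixed $d$, the running time is therefore polynomial in $n,p_1,p_2$, although the degree of the polynomial grows with $d$.

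\section{Sample consistency}\label{sec:cons}

In line with Theorem \ref{theo:main}, we measure the error by
\begin{align*}
\mathcal L_n:=\min_{Q_1,Q_2}\frac1n\sum_{i=1}^n\frac{\|\hat Z_i-Q_1Z_iQ_2'\|^2}{\|Z_i\|^2},
\end{align*}
where $Q_1,Q_2$ are orthogonal and common to all observations.

\begin{theorem}\label{theo:upper}
Let $d\geq3$ and let Assumptions \ref{assu:sep} and \ref{assu:ang} hold. There is $K_0=K_0(d,L)$ such that, for every $K\geq K_0$ and $n\geq2$, the estimator of Section \ref{sec:est} satisfies
\begin{align*}
\mathcal L_n\leq C\left(\frac{\log n}{n}\right)^{2/(d-1)}
\end{align*}
with probability at least $1-C/n$. The constant $C$ depends only on $d,L,K$, and not on $p_1,p_2$.
\end{theorem}

For a $3\times3$ latent matrix the bound is $\log n/n$, although there are nine latent variables and the loading functions are only Lipschitz. Since $d\geq3$, the theorem also bounds $\E\min\{\mathcal L_n,1\}$ at the same rate. The exponent cannot be improved.

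\begin{theorem}\label{theo:lower}
Let $d\geq3$, $p_1,p_2\geq2d^2$, and let $Z$ be uniform on the unit sphere of $\R^{d\times d}$. There are $L,c,n_0>0$, depending only on $d$, such that for $n\geq n_0$ every estimator satisfies
\begin{align*}
\sup_{F,G}\ \E\min\{\mathcal L_n,1\}\geq c\,n^{-2/(d-1)},
\end{align*}
where the supremum is over the functions satisfying Assumption \ref{assu:sep}.
\end{theorem}

Steps 1--4 look at one side of the data at a time, and so they apply to tensors as well. Let $Z$ be a $d\times\cdots\times d$ tensor of order $k\geq2$, and let $U_l$ hold the left singular vectors of its $l$th flattening, as in the higher-order SVD \cite{hosvd}. Define
\begin{align}\label{eq:tensor}
X:=\{F_1(U_1)U_1'\otimes\cdots\otimes F_k(U_k)U_k'\}Z,
\end{align}
which is \eqref{eq:model} when $k=2$. Compute $\hat A_{il}$ as above from the column spaces of the $l$th flattenings, and put $\hat Z_i:=(\hat A_{i1}\otimes\cdots\otimes\hat A_{ik})X_i$.

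\begin{corollary}\label{cor:tensor}
In model \eqref{eq:tensor}, let $d\geq3$, let every $F_l$ satisfy Assumption \ref{assu:sep} and let $Z$ satisfy Assumption \ref{assu:ang}. Then Theorem \ref{theo:upper} holds with $(Q_1\otimes\cdots\otimes Q_k)Z_i$ in place of $Q_1Z_iQ_2'$, and with $C$ depending also on $k$.
\end{corollary}

Thus all $d^k$ latent variables are recovered at a rate whose exponent does not depend on $k$.

\section{Discussion}\label{sec:disc}

The SVD was used in \cite{va} to separate rows from columns. The results above show that it also makes a non-linear latent variable model identifiable. Three questions remain.

Firstly, our model has no observation noise. Additive independent noise with a known, non-vanishing characteristic function does not affect Theorem \ref{theo:main}, since it can be deconvolved. We have not studied its effect on the rates, and the estimator has not been tested numerically.

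Secondly, Theorem \ref{theo:main} covers all analytic loading functions, but a merely continuous one can be neither flat nor curved. An example is a function that is linear on a large part of the sphere. The theorem is silent if this happens on one side and the other side is not curved.

Thirdly, Step 2 needs a complete orthonormal basis from each observation. Rectangular latent matrices provide only part of a basis on their longer side. They are covered by Theorem \ref{theo:main}, but we do not know their optimal rate.

\appendix

\section{Proofs of theoretical results}

We use Uhlhorn's theorem \cite{uhlhorn} in the following form: for $d\geq3$, a bijection of the set of lines through the origin of $\R^d$ that preserves orthogonality in both directions is induced by an orthogonal matrix. We also use repeatedly that, by homogeneity,
\begin{align}\label{eq:two}
F(a_1)G(b_1)'+F(a_2)G(b_2)'\ \mbox{ is an image of }\ a_1b_1'+a_2b_2'
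\end{align}
whenever $a_1'a_2=0$ and $b_1'b_2=0$.

\begin{proof}[Proof of Lemma \ref{lem:analytic}]
The Jacobian $DF$ has its maximal rank on a dense open cone. By the constant rank theorem and injectivity, this rank is $d$. Let $J(u_1,u_2)$ be the Gram determinant of the $d+1$ columns of $(DF(u_1),F(u_2))$. It is analytic on the connected manifold of orthonormal pairs.

If $J(u_1,u_2)\neq0$, then near $F(u_1)$ the set $M_F$ is a smooth manifold whose tangent space does not contain $F(u_2)$. The pair $(F(u_1),F(u_2))$ is then proper. So $F$ is curved unless $J\equiv0$.

Suppose that $J\equiv0$. For $U\in SO(d)$, let $W(U)$ be the $d$-dimensional column space of $F(U)$. For a dense set of $U$, all $DF(u_j)$ have rank $d$. The range of $DF(u_j)$ then contains $F(u_l)$ for $l\neq j$, because $J=0$, and it contains $F(u_j)$ by homogeneity. It therefore equals $W(U)$. Thus all derivatives of the columns of $F(U)$ lie in $W(U)$, and the projection onto $W(U)$ has derivative zero. By continuity and connectedness $W(U)$ is constant, so $F$ is flat.
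\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:flat}]
If $F(a)=F(a^*)$, then $ab'$ and $a^*b'$ have a common image. Hence $F$ is injective, and so is $G$. By homogeneity and invariance of domain, they are homeomorphisms onto the two subspaces. Denote their inverses by $f$ and $g$.

Fix $\theta\in(0,\pi/2)$ and write $c=\cos\theta$, $s=\sin\theta$. For orthonormal pairs $(u_1,u_2)$ and $(v_1,v_2)$, set
\begin{align*}
x_1&=c\lambda F(u_1)+sF(u_2),& x_2&=-s\lambda F(u_1)+cF(u_2),\\
y_1&=c\mu G(v_1)+sG(v_2),& y_2&=-s\mu G(v_1)+cG(v_2).
\end{align*}
The function $\lambda\mapsto f(x_1)'f(x_2)$ equals $sc$ at zero and is asymptotic to $-sc\lambda^2$. It thus has a positive root. Let $\lambda$ be any such root, and let $\mu$ be a positive root of $g(y_1)'g(y_2)$. We have
\begin{align*}
x_1y_1'+x_2y_2'=\lambda\mu F(u_1)G(v_1)'+F(u_2)G(v_2)',
\end{align*}
so \eqref{eq:two} and invertibility give
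\begin{align}\label{eq:tie}
f(x_1)g(y_1)'+f(x_2)g(y_2)'=\lambda\mu\,u_1v_1'+u_2v_2'.
\end{align}
Up to normalization both sides are SVDs, and $f(x_1)$ is parallel to neither $u_1$ nor $u_2$. The two singular values must then be equal, that is, $\lambda\mu=1$. Keeping $\mu$ fixed, we see that $\lambda$ is the same for all pairs $(u_1,u_2)$. But if $\lambda$ is a root for $(u_1,u_2)$, then $1/\lambda$ is a root for $(u_2,-u_1)$. Hence $\lambda=\mu=1$.

The SVDs of $u_1v_1'+u_2v_2'$ arise by applying the same orthogonal transformation to both pairs. So \eqref{eq:tie} gives $\rho>0$ and $\omega$ with
\begin{align*}
f(x_1)=\rho(u_1\cos\omega+u_2\sin\omega),\qquad g(y_1)=\rho^{-1}(v_1\cos\omega+v_2\sin\omega).
\end{align*}
The second equation shows that $\zeta(\theta):=\rho e^{\mathrm i\omega}$ does not depend on $(u_1,u_2)$. Identify any plane in $\R^{d_1}$ isometrically with $\mathbb C$. The first equation now reads
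\begin{align}\label{eq:zeta}
F(\zeta(\theta)w)=F(w)\cos\theta+F(\mathrm iw)\sin\theta,\qquad w\in\mathbb C.
\end{align}
Taking $w=1$ shows that $\zeta$ extends continuously to $[0,\pi/2]$, with $\zeta(0)=1$ and $\zeta(\pi/2)=\mathrm i$, and that $\zeta(\theta)$ is not real for $\theta>0$. Applying \eqref{eq:zeta} twice gives $\zeta(\theta)\zeta(\theta^*)=\zeta(\theta+\theta^*)$ for $\theta+\theta^*\leq\pi/2$. Hence $\zeta(\theta)=e^{\mathrm i(1+4k)\theta}$ for an integer $k$, and $k=0$ because $\zeta$ does not return to the real axis. By \eqref{eq:zeta}, $F$ is linear on every plane, and so it is linear. The same argument applies to $G$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:example}]
Let $\Phi_0(u):=u^{\otimes(2d-1)}$. We may assume that $w_l\neq\pm w_0$ for $l\geq1$. Let $\nu_l$ be the normalized component of $w_0$ orthogonal to $w_l$. The unit tensor $\nu_1\otimes\cdots\otimes\nu_{2d-1}$ is orthogonal to every $\Phi_0(w_l)$ with $l\geq1$, and $\nu_l'w_0\geq\Delta(w_0,w_l)/\sqrt2$. This proves \eqref{eq:phi} for $\Phi_0$.

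The linear combinations of $2d$ values of $\Phi_0$ lie in a closed semialgebraic cone of dimension at most $2d^2$. The kernel of a generic linear map $B$ into $\R^{2d^2}\subseteq\R^p$ meets this cone only at zero, so $\|Bx\|\geq c\|x\|$ on the cone. We take $\Phi:=B\Phi_0/\|B\Phi_0\|$.

By \eqref{eq:phi}, the values of $F=\Phi\circ\tau$ on any $2d$ distinct lines are linearly independent. So $F$ is a loading function, and $F(u_1)+sF(u_2)\in M_F$ only for $s=0$. Suppose that $\sum_j\sigma_jF(u_j)G(v_j)'=\sum_j\sigma_j^*F(u_j^*)G(v_j^*)'$, with zero terms omitted. Comparing column spaces gives $u_j=u_j^*$ after changes of order and of joint signs. Then $G(\sigma_jv_j)=G(\sigma_j^*v_j^*)$, so the two latent matrices coincide.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
\emph{Step 1: the ranges.} By compactness, the singular values of $F(U)$ and $G(V)$ are bounded away from zero and infinity. Hence $T$ preserves rank and changes norms by a bounded factor. Passing to convergent subsequences of $(U,\Sigma,V)$ shows that $\mathcal X$ is closed and $T^{-1}$ is continuous.

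By Assumption \ref{assu:dens}, the support of $X$ contains $T(z)$ for all small $z$ with distinct positive singular values. The positive multiples of these images are dense in $\mathcal X$. So $\mathcal X$ is the closed cone generated by the support, and it is the same for both models. Its members of rank at most one are the matrices $xy'$ with $x\in M_F$ and $y\in M_G$. Thus $M_F=M_{\tilde F}$ and $M_G=M_{\tilde G}$, and
\begin{align*}
\phi:=\tilde F^{-1}\circ F,\qquad\psi:=\tilde G^{-1}\circ G
\end{align*}
are odd homogeneous homeomorphisms. The latent dimensions agree by invariance of domain. Part b) now follows from Theorem \ref{theo:flat}, and the last claim from Lemma \ref{lem:analytic}. For a), we may assume by transposition that $F$ is curved.

For non-zero $x_1,x_2\in M_F$, write $x_1\perp x_2$ if their preimages under $F$ are orthogonal, and $x_1\tperp x_2$ if their preimages under $\tilde F$ are. We use the same symbols on $M_G$. Writing such a relation includes the claim that both vectors belong to the cone.

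\emph{Step 2: the two relations agree on $M_G$.} Fix a proper pair $x_1\perp x_2$ in $M_F$, and let
\begin{align*}
\mathcal B:=\{b\in\R:x_1\tperp x_2-bx_1\}.
\end{align*}
This set is bounded, since otherwise dividing by $b$ and taking a limit would give $x_1\tperp x_1$. Let $y_1\perp y_2$ in $M_G$ be arbitrary, and put $X_t:=x_1y_1'+tx_2y_2'\in\mathcal X$. The matrix $\tilde T^{-1}(X_t)$ is continuous in $t$. It has rank one for $t=0$ and rank two otherwise, so its non-zero singular values are simple for small $|t|$. Its first left singular vector can be chosen continuously for such $t$, and its second one continuously for small $t\neq0$. Their images under $\tilde F$ lie in $\mathrm{span}\{x_1,x_2\}$.

The first image is thus proportional to $x_1+s(t)x_2$, where $s$ is continuous and $s(0)=0$. As the pair is proper, $s\equiv0$. The second image is then proportional to $x_2-b(t)x_1$, where $b(t)\in\mathcal B$ is continuous for small $t\neq0$. For every $b$,
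\begin{align}\label{eq:shear}
X_t=x_1(y_1+tby_2)'+t(x_2-bx_1)y_2'.
\end{align}
Linearly independent left factors determine the right factors. Therefore
\begin{align}\label{eq:move}
y_1+tb(t)y_2\tperp y_2\qquad\mbox{for all small }t\neq0.
\end{align}
Letting $t\to0$ gives $y_1\tperp y_2$. We have also shown that $\mathcal B$ is non-empty. For $b\in\mathcal B$, the pair $x_1\tperp x_2-bx_1$ is again proper. Using it, we can repeat the argument with the two models exchanged. Hence $\perp$ and $\tperp$ coincide on $M_G$.

\emph{Step 3: the two relations agree on $M_F$.} We claim that $0\in\mathcal B$. Suppose not. Fix $y_1\perp y_2$ and let $J:=\{a\in\R:y_1+ay_2\perp y_2\}$. This set is closed, and it is bounded for the same reason as $\mathcal B$. For $a\in J$, apply \eqref{eq:move} to the pair $(y_1+ay_2,y_2)$. By Step 2,
\begin{align*}
a+tb_a(t)\in J\qquad\mbox{for all small }t\neq0,
\end{align*}
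where $b_a(t)\in\mathcal B$ is continuous and non-zero. It follows that $J$ has an interior point. Taking $a=\max J$, it also follows that $b_a(t)<0$ for $t>0$ and $b_a(t)>0$ for $t<0$. So $\mathcal B$ has two distinct elements $b_1,b_2$.

Replace $y_1$ by $y_1+ay_2$, where $a$ is interior to $J$. For small $t\neq0$ and $b\in\{b_1,b_2\}$, both the left and the right factors in \eqref{eq:shear} are then related by $\tperp$. By \eqref{eq:two}, the preimages under $\tilde F$ of $x_1$, $x_2-b_1x_1$ and $x_2-b_2x_1$ give three distinct left singular directions of $\tilde T^{-1}(X_t)$, all with non-zero singular values. But this matrix has just two non-zero singular values, both simple. The contradiction proves the claim, that is, $x_1\tperp x_2$.

Since proper pairs are dense, $\phi$ maps orthogonal vectors to orthogonal vectors. It thus maps the hyperplane $u^\perp$ into $\phi(u)^\perp$, and onto it by homogeneity and invariance of domain. So $\phi$, like $\psi$, preserves orthogonality in both directions. Uhlhorn's theorem gives orthogonal $Q_1,Q_2$ such that, on the unit spheres,
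\begin{align*}
\phi(u)=c_1(u)Q_1u,\qquad\psi(v)=c_2(v)Q_2v.
\end{align*}
The functions $c_1,c_2$ are continuous and do not vanish. Changing the signs of $Q_1,Q_2$ if necessary, we take them positive.

\emph{Step 4: $c_1$ and $c_2$ are constant.} With $\rho_j:=c_1(u_j)c_2(v_j)$, the matrix
\begin{align*}
\tilde T^{-1}(X)=Q_1\Big(\sum_{j=1}^r\rho_j\sigma_ju_jv_j'\Big)Q_2'
\end{align*}
has the distribution of $\tilde Z$. In the coordinates $(\sigma,U,V)$, Lebesgue measure is proportional to
\begin{align*}
\prod_{j<l}|\sigma_j^2-\sigma_l^2|\prod_j\sigma_j^{|d_1-d_2|}\,d\sigma\,dU\,dV,
\end{align*}
where $dU,dV$ are the invariant measures \cite{er}. Let $\mathcal N$ be an open ball around the origin on which the density of $\tilde Z$ is bounded. The probability that $\tilde Z\in\mathcal N$ and that two of its singular values differ by at most $\delta$ is then $O(\delta^2)$.

Suppose that $\rho_1\neq\rho_2$ at some $(U,V)$. Choose small, distinct, positive $\sigma_j$, not necessarily ordered, with $\rho_1\sigma_1=\rho_2\sigma_2$. Near this point, $(\sigma,U,V)$ are smooth coordinates in which the density of $Z$ is bounded below, and $\tilde T^{-1}(X)\in\mathcal N$. Integrating first over $\sigma_1$, we find that $Z$ lies in this neighborhood and $|\rho_1\sigma_1-\rho_2\sigma_2|\leq\delta$ with probability at least $c\delta$. This is a contradiction for small $\delta$.

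So $c_1(u_1)c_2(v_1)=c_1(u_2)c_2(v_2)$ for all orthonormal pairs. Exchanging $v_1$ and $v_2$ and multiplying the two equations gives $c_1(u_1)=c_1(u_2)$. As $d_1\geq3$, any two vectors have a common orthogonal unit vector, so $c_1$ is constant. The same holds for $c_2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ica}]
Part i) follows from the orthogonal equivariance of eigenvectors. For ii), write $\tilde T^{-1}(X)=AZB'$. By the Darmois-Skitovich theorem (see \cite{comon}), a variable that has a non-zero coefficient in two independent linear forms of independent variables is Gaussian. The coefficient of $z_{kl}$ in the $(i,j)$ entry of $AZB'$ is $a_{ik}b_{jl}$. If $z_{kl}$ is non-Gaussian, column $k$ of $A$ and column $l$ of $B$ therefore have one non-zero entry each. This applies to all columns of $A$ and $B$, and both matrices are invertible.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gleason}]
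Expand $f=\sum_\ell f_\ell$ in spherical harmonics of even degrees $\ell\neq2$. Given $u_1$, the vector $u_2$ is uniform on the great sphere orthogonal to it. The known eigenvalues of the spherical Radon transform \cite[Section 3.4]{groemer} give $\E\{f_\ell(u_2)\mid u_1\}=\lambda_\ell f_\ell(u_1)$, where $\lambda_0=1$ and $\lambda_{\ell+2}=-\lambda_\ell(\ell+1)/(\ell+d-1)$. Hence
\begin{align*}
\E\Big\{\sum_jf(u_j)\Big\}^2=d\sum_\ell\{1+(d-1)\lambda_\ell\}\|f_\ell\|_{L^2}^2.
\end{align*}
The $\lambda_\ell$ alternate in sign and decrease in absolute value. For $\ell\neq2$, the smallest factor is thus $1+(d-1)\lambda_6=1-15/\{(d+1)(d+3)\}\geq3/8$.
\end{proof}

For Step 3 of the estimator we need a stable version of Uhlhorn's theorem for linear maps. Let $\mathcal G$ be the compact group of the maps $S\mapsto QSQ'$ of $\mathcal S_0$, with $Q$ orthogonal.

\begin{lemma}\label{lem:wigner}
Let $d\geq3$. For a linear map $\Gamma:\mathcal S_0\to\mathcal S_0$, let $e(\Gamma)$ be the $L^2$ norm of $u\mapsto\dist(\Gamma S(u),\mathcal P)$. Then $\dist(\Gamma,\mathcal G)\leq Ce(\Gamma)$ whenever $\|\Gamma\|\leq M$, where $C=C(d,M)$.
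\end{lemma}

\begin{proof}
If $e(\Gamma)=0$, then $\Gamma$ maps $\mathcal P$ into itself. Unit vectors $u_1,\ldots,u_d$ are orthonormal exactly when $\sum_jS(u_j)=0$, and $\Gamma$ preserves this relation. By the spectral theorem, $\Gamma$ then preserves eigenvalues and is an isometry. An isometry of the compact set $\mathcal P$ into itself is onto, and $\langle S(u),S(w)\rangle=(u'w)^2-1/d$. Uhlhorn's theorem gives $\Gamma\in\mathcal G$.

By compactness, it remains to prove the bound near $\mathcal G$. By invariance we may take $\Gamma=I+H$, with $H$ small and normal to $\mathcal G$ at $I$. As $\mathcal P$ is a compact smooth manifold, $e(I+H)=e_0(H)+O(\|H\|^2)$, where $e_0(H)$ is the $L^2$ norm of the component of $HS(u)$ normal to $\mathcal P$ at $S(u)$. If $e_0(H)=0$, the linear vector field $H$ is tangent to $\mathcal P$. Its flow $\exp(tH)$ then preserves $\mathcal P$ and lies in $\mathcal G$, so $H$ is tangent to $\mathcal G$. Hence $e_0$ is a norm on the normal space, and the bound follows.
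\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:upper}]
We may assume that $n$ is large. Constants $c,C$, and those implied by $\asymp$, depend only on $d,L,K$. Those in the analysis of Step 1 and in the probability bounds do not depend on $K$.

Let $U_i=(u_{i1},\ldots,u_{id})$ hold the left singular vectors of $Z_i$, with random order and signs. By Assumption \ref{assu:ang}, $U_i$ has a density between $L^{-1}$ and $L$ with respect to Haar measure. Assumption \ref{assu:sep} implies that, for orthogonal $U$ and unit vectors $u,w$,
\begin{align}\label{eq:bilip}
\|F(U)a\|\asymp\|a\|,\qquad\Delta(F(u),F(w))\asymp\Delta(u,w).
\end{align}
For the first lower bound, apply the assumption to each column $u_j$ and a basis with $|u_j'w_l|=d^{-1/2}$ for all $l$. For the second, complete $w_1=w$ to a basis with $|u'w_l|\leq2^{-1/2}$ for $l\geq2$, which is possible as $d\geq3$. The same holds for $G$, so $W_i$ is almost surely the column space of $F(U_i)$.

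\emph{Step 1.} Fix $i\neq k$ and put $\delta_j:=\min_l\Delta(u_{ij},u_{kl})$. For $x=F(U_i)a$, Assumption \ref{assu:sep} gives
\begin{align*}
L^{-1}\max_j|a_j|\delta_j\leq\|(I-P_k)x\|\leq L\sum_j|a_j|\delta_j.
\end{align*}
Order the indices so that $\delta_1\leq\cdots\leq\delta_d$. By the min-max principle, $s_1\asymp\delta_1$ and $s_2\asymp\delta_2$. If $x$ is a candidate, then $|a_j|\leq Ls_1/\delta_j\leq C\eps$ for $j\geq2$. Hence $\Delta(x,F(u_{i1}))\leq C_1\eps$ for a constant $C_1=C_1(d,L)$.

Conversely, fix any $j$ and a small constant $c_0$. Observation $k$ yields a candidate near $\pm F(u_{ij})$ if $\delta_j\leq c\eps$ and $\delta_l\geq c_0$ for $l\neq j$. Given $U_i$, this has probability at least $c'\eps^{d-1}$. Indeed, under Haar measure, $u_{k1}$ is within $c\eps$ of $u_{ij}$ with probability of order $\eps^{d-1}$. Given $u_{k1}$, every other column of $U_k$ is uniform on a sphere of dimension $d-2\geq1$. With probability at least $1/2$, none of them is within $c_0$ of any $\pm u_{il}$.

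Thus, except with probability $nd\exp(-cn\eps^{d-1})$, the candidates for every $i$ form $d$ non-empty clusters of radius $C_1\eps$. The clusters are a constant apart by \eqref{eq:bilip}, so the algorithm selects one point from each. After changing the order and signs of the columns of each $U_i$,
\begin{align}\label{eq:atoms}
\max_\alpha\|\hat x_\alpha-F(u_\alpha)\|\leq C_1\eps.
\end{align}
The random events below do not depend on this order or these signs. For $K\geq L+2C_1$, we obtain
\begin{align}\label{eq:graph}
\Delta(u_\alpha,u_\beta)\leq\eps\quad\Longrightarrow\quad\alpha\sim\beta\quad\Longrightarrow\quad\Delta(u_\alpha,u_\beta)\leq C\eps.
\end{align}

\emph{Step 2.} Partition the sphere into the Voronoi cells, for $\Delta$, of a fixed maximal $\eps/2$-separated set. The cells are symmetric, with $\Delta$-diameter at most $\eps$ and measure of order $\eps^{d-1}$. Let $\mathcal V$ be the space of functions that are constant on each cell, so that $\dim\mathcal V\leq Cn$. We identify a function $f$ with the vector $(f(u_\alpha))\in\R^N$, and write $q_1$ for the first term of \eqref{eq:q}. Except with probability $Cn\exp(-cn\eps^{d-1})$, both of the following hold:
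\begin{itemize}
\item[(E1)] Every cell contains $\asymp n\eps^{d-1}$ of the points $u_\alpha$.
\item[(E2)] $q_1(f)\geq c\|f\|_{L^2}^2$ for all $f\in\mathcal V$ orthogonal to $\mathcal Q$ in $L^2$.
\end{itemize}
The first is the binomial Chernoff bound, as an observation puts at most one point in a cell. For the second, we use the matrix Chernoff bound \cite{tropp}: if $g_1,\ldots,g_n\in\R^D$ are i.i.d., with $\E(g_ig_i')=I$ and $\|g_i\|^2\leq M$, then $n^{-1}\sum_ig_ig_i'\succeq I/2$ except with probability $De^{-n/(8M)}$. For the functions in (E2), Lemma \ref{lem:gleason} gives $\E\{\sum_jf(u_{ij})\}^2\geq c\|f\|^2_{L^2}$, while always $\{\sum_jf(u_{ij})\}^2\leq C\eps^{1-d}\|f\|_{L^2}^2$. In a basis orthonormal for this expectation, the bound therefore applies with $M=C\eps^{1-d}$.

Since $n\eps^{d-1}=K^{d-1}\log n$, all the exceptional probabilities sum to at most $C/n$ if $K_0$ is large enough. The rest of the proof is deterministic.

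By (E1), $\|f\|_n\asymp\|f\|_{L^2}$ on $\mathcal V$. Approximating by functions in $\mathcal V$, we get for every even $M$-Lipschitz function $f$
\begin{align}\label{eq:quad}
\|f\|_n\leq C(\|f\|_{L^2}+M\eps),\qquad\|f\|_{L^2}\leq C(\|f\|_n+M\eps).
\end{align}
In particular, $\|f\|_n\asymp\|S\|$ for $f(u)=u'Su$ in $\mathcal Q$. For such $f$ we have $q_1(f)=0$. By (E1) and \eqref{eq:graph}, each $\alpha$ is related to at most $Cn\eps^{d-1}$ indices $\beta$, and so
\begin{align}\label{eq:small}
q(f)\leq C\eps^2\|f\|_n^2,\qquad f\in\mathcal Q.
\end{align}

For $y\in\R^N$, let $\bar y\in\mathcal V$ be the function given by the averages of $y$ over the cells. Any two indices in one cell are related. By (E1), the second term of \eqref{eq:q} is thus at least $c\|y-\bar y\|_n^2$. If $\bar y$ is orthogonal to $\mathcal Q$, then (E2) gives
\begin{align*}
\|\bar y\|_n^2\leq Cq_1(\bar y)\leq Cq_1(y)+C\|y-\bar y\|_n^2\leq Cq(y).
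\end{align*}
So $q(y)\geq c\|y\|_n^2$ on a subspace of codimension at most $m$. The $(m+1)$th smallest eigenvalue of $q$, relative to $\|\cdot\|_n$, is therefore at least $c$. With \eqref{eq:small}, this shows that each $f\in\mathcal Q$ is within $C\eps\|f\|_n$ of the span of the selected eigenvectors. Applying this to an orthonormal basis of $\mathcal S_0$, we obtain a linear $\Lambda_0:\R^m\to\mathcal S_0$ with
\begin{align}\label{eq:lambda}
\frac1N\sum_\alpha\|\Lambda_0\xi_\alpha-S(u_\alpha)\|^2\leq C\eps^2.
\end{align}
We have $N^{-1}\sum_\alpha\xi_\alpha\xi_\alpha'=I$ and $\|S(u)\|<1$, so $\|\Lambda_0\|\leq2$. For $S\in\mathcal S_0$ and $f(u)=u'Su$, we also get $\|\Lambda_0^*S\|\geq\|f\|_n-C\eps\|S\|\geq c\|S\|$. Hence $\|\Lambda_0^{-1}\|\leq C$.

\emph{Step 3.} By \eqref{eq:lambda}, $R(\hat\Lambda)\leq R(\Lambda_0)+\eps\leq C\eps$. The map $\Gamma:=\hat\Lambda\Lambda_0^{-1}$ has bounded norm, and $\hat\Lambda\xi_\alpha-\Gamma S(u_\alpha)$ has root mean square at most $C\eps$. So the Lipschitz function $u\mapsto\dist(\Gamma S(u),\mathcal P)$ has $\|\cdot\|_n$-norm at most $C\eps$, and $e(\Gamma)\leq C\eps$ by \eqref{eq:quad}. Lemma \ref{lem:wigner} provides an orthogonal $Q$ such that $\hat\Lambda\xi_\alpha-S(Qu_\alpha)$ has root mean square at most $C\eps$. Now $S(\hat u_\alpha)$ is a point of $\mathcal P$ nearest to $\hat\Lambda\xi_\alpha$, and $\|S(u)-S(w)\|\asymp\Delta(u,w)$. Therefore
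\begin{align}\label{eq:lines}
\frac1N\sum_\alpha\Delta(\hat u_\alpha,Qu_\alpha)^2\leq C\eps^2.
\end{align}

\emph{Step 4.} We have $\eta\to0$ and $\eta/\eps\to\infty$. By (E1), \eqref{eq:bilip} and \eqref{eq:atoms}, the neighbor graph is connected and every index has at least $cn\eta^{d-1}$ neighbors. By \eqref{eq:lines} and the Cauchy-Schwarz inequality, the average defining $\bar u_\alpha$ is within $C\eta+C\eps\eta^{-(d-1)/2}=o(1)$ of $Qu_\alpha u_\alpha'Q'$. Hence $\bar u_\alpha=t_\alpha Qu_\alpha+o(1)$, uniformly in $\alpha$, for some signs $t_\alpha$.

For neighbors, $u_\beta=\pm u_\alpha+o(1)$, and then $\hat x_\beta=\pm\hat x_\alpha+o(1)$ with the same sign. The rule on the spanning tree thus makes all $t_\alpha$ equal. Replacing $Q$ by $-Q$ if necessary, we take $t_\alpha=1$. Then $\hat u_\alpha'Qu_\alpha\geq-1/2$, which implies $\|\hat u_\alpha-Qu_\alpha\|\leq2\Delta(\hat u_\alpha,Qu_\alpha)$.

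\emph{Step 5.} The matrix $A_i:=U_iF(U_i)^+$ does not depend on the order or signs of the columns of $U_i$. By \eqref{eq:bilip}, \eqref{eq:atoms}, \eqref{eq:lines} and Step 4, the norms of $A_i$ and $\hat A_i$ are bounded, and
\begin{align}\label{eq:final}
\frac1n\sum_{i=1}^n\|\hat A_i-QA_i\|^2\leq C\eps^2.
\end{align}
The same holds on the right-hand side for $B_i:=V_iG(V_i)^+$. Since $Z_i=A_iX_iB_i'$ and $\|X_i\|\leq C\|Z_i\|$, we conclude that $\mathcal L_n\leq C\eps^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:lower}]
Projecting the $\hat Z_i$ onto the unit ball does not increase the loss. After this, $\mathcal L_n\leq4$, and the average of $(\langle\hat Z_i,\hat Z_k\rangle-\langle Z_i,Z_k\rangle)^2$ over $i\neq k$ is at most $4\mathcal L_n$. Put $h:=n^{-1/(d-1)}$. By exchangeability, it suffices to find a prior on $(F,G)$ under which every estimator of $\vartheta:=\langle Z_1,Z_2\rangle$ has mean squared error at least $ch^2$. Distances on the sphere are measured by $\Delta$.

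We first choose a $5h$-separated set $\mathcal W$ such that, with probability at least $c$, every column of a Haar orthogonal matrix is within $h/2$ of $\mathcal W$. To do so, split a maximal $h/2$-separated set into a bounded number of $5h$-separated classes. With fixed positive probability, column $j$ is within $1/4$ of the $j$th coordinate vector for all $j$. By the pigeonhole principle, we can select one class for each $j$ so that, on a fixed fraction of this event, column $j$ is within $h/2$ of its class for all $j$. Let $\mathcal W$ consist, for each $j$, of the points of that class within $1/3$ of the $j$th coordinate vector.

Let $\gamma>0$ be a small constant. For $w\in\mathcal W$, draw independent rotations $R_w$ from Haar measure conditioned on $\|R_w-I\|\leq\gamma h$. With $\chi(t):=\min\{1,2-t\}$, define
\begin{align*}
\tau(u):=\exp\{\chi(\Delta(u,w)/h)\log R_w\}\,u\qquad\mbox{if }\Delta(u,w)\leq2h,\ w\in\mathcal W,
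\end{align*}
and $\tau(u):=u$ elsewhere. The map $\tau$ is odd, and $u\mapsto\tau(u)-u$ is $O(\gamma)$-Lipschitz. For small $\gamma$, it is thus a bi-Lipschitz homeomorphism with constant $2$. So $F=\Phi\circ\tau$ and $G=\Phi$ satisfy Assumption \ref{assu:sep} with $L=L(d)$.

Let $\mathcal A$ be the event that
\begin{itemize}
\item the left singular vectors of $Z_1$ are within $h/2$ of points $w_1,\ldots,w_d\in\mathcal W$;
\item $\|R_{w_j}-I\|\leq\gamma h/2$ for all $j$;
\item no left singular vector of $Z_2,\ldots,Z_n$ is within $2h$ of any $w_j$.
\end{itemize}
Then $\mathrm P(\mathcal A)\geq c(1-Ch^{d-1})^n\geq c'$. Fix a rotation $O$ with $\|O-I\|=\gamma h/2$. On $\mathcal A$, replace $Z_1$ by $OZ_1$ and each $R_{w_j}$ by $R_{w_j}O^{-1}$. This transformation stays within the support of the prior. It is injective, because the $w_j$ can be read off from $OZ_1$, and it preserves measure by the invariance of the uniform and Haar measures. It leaves all of $X_1,\ldots,X_n$ unchanged, since $\tau=R_w$ within distance $h$ of $w$.

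The transformation changes $\vartheta$ by $\langle(O-I)Z_1,Z_2\rangle$. The distributions of $\langle HZ_1,Z_2\rangle$ with $\|H\|=1$ form a compact family and have no atom at zero. So the change is at least $c''h$ in absolute value on a subset of $\mathcal A$ of probability at least $c'/2$. For each point of this subset, any estimator errs by at least $c''h/2$ either at that point or at its image. Its mean squared error is therefore at least a constant multiple of $h^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tensor}]
Almost surely, every flattening of $Z_i$ has distinct positive singular values. The uniform distribution of $Z/\|Z\|$ is orthogonally invariant in each mode. So, with random order and signs of its columns, each $U_{il}$ has a density between $L^{-1}$ and $L$ with respect to Haar measure. All factors in \eqref{eq:tensor} are injective, and hence the $l$th flattening of $X_i$ has the same column space as $F_l(U_{il})$. Nothing else was used in proving \eqref{eq:final}, which therefore holds in every mode with $A_{il}:=U_{il}F_l(U_{il})^+$. Since $Z_i=(A_{i1}\otimes\cdots\otimes A_{ik})X_i$, the claim follows by replacing one factor at a time.
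\end{proof}

\end{document}
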